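# Near-Optimal Size and Optimal Time for Nearest-Neighbor Condensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor condensation replaces $n$ labeled points in $\mathbb R^d$ by a small subset that still classifies them correctly. In fixed dimension, the RSS algorithm of Flores-Velazco and Mount takes quadratic time and returns a selective subset of $O(\kappa)$ points, where $\kappa$ counts the nearest-enemy points. We improve both guarantees. Let $\sigma=O(\kappa)$ be the minimum size of a selective subset. We show that RSS can select $2^{\Omega(d)}\sigma$ points. We reduce this to $(1+\varepsilon)\sigma$ in polynomial time for every fixed $d$ and $\varepsilon$, and to $O(d^2)\sigma$ in time polynomial in both $n$ and $d$. For fixed $d$, we also compute a consistent subset of size $O(\sigma)$ in $O(n\log n)$ time, and one of size $O(\kappa)$ in optimal $O(n\log\kappa)$ time. No bound depends on the margin, the spread, or the number of classes.

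## 1 Introduction

A *training set* is a set $P\subset\mathbb R^d$ of $n$ points, divided into two or more classes. The *nearest-neighbor* (NN) *rule* assigns to a query the class of the training point closest to it. Storage and query time grow with $n$, so one would like to discard most of $P$ while still classifying all of it correctly. This task is known as *NN condensation*.

Flores-Velazco and Mount [19] gave a quadratic-time algorithm for this task whose output size is bounded in terms of the class boundaries alone. We ask how close to the best selection one can get on every input, and how fast a guarantee like theirs can be attained.

### 1.1 Preliminaries

Points of different classes are *enemies*. Write $\mathrm{ne}(p)$ for the *nearest enemy* (NE) of $p\in P$, with ties going to the lowest index, and let $r(p)=\|p-\mathrm{ne}(p)\|$. The *NE ball* $B(p)$ is the open ball with center $p$ and radius $r(p)$.

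A set $R\subseteq P$ *misclassifies* $p$ if $R$ is empty or some nearest neighbor of $p$ in $R$ is an enemy of $p$. It is *consistent* if it misclassifies no point of $P$, and *selective* if it meets every NE ball. Selective sets are consistent. We use three parameters:

- $\kappa\ge2$, the number of distinct points $\mathrm{ne}(p)$;
- $k$, the number of *border points*, whose Voronoi cell meets that of an enemy;
- $\sigma$, the minimum size of a selective subset.

The *kissing number* $\tau_d$ is the largest number of unit vectors in $\mathbb R^d$ at pairwise angles at least $\pi/3$. It satisfies $2^{\Omega(d)}\le\tau_d\le3^d$.

Write $\hat p=p/\|p\|$. For $0<\|q\|\le\|p\|$, the triangle inequality through $\|q\|\hat p$ gives
$$\|p-q\|\le\|p\|-\|q\|+\|q\|\,\|\hat p-\hat q\|.\tag{1}$$

Hidden constants are absolute in Sections 2.1 and 2.3. In the other technical sections, $d$ is fixed and they may depend on it.

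### 1.2 Related work

Consistency goes back to Hart [23] and selectivity to Ritter et al. [31]. Minimizing either kind of subset is NP-hard [32]. The heuristics MSS [3] and FCNN [1] can exceed any constant multiple of $\kappa$ [19, 17]. The guarantee for NET [22] depends on the *margin* $\gamma$, the smallest NE distance divided by the diameter of $P$.

Our starting point is the main theorem of [19]: RSS finds a selective subset of at most $\tau_d\kappa$ points in $O(n^2)$ time. (The constant is printed there as $O((3/\pi)^{d-1})$; the packing argument gives $\tau_d$.) That paper also proves $\kappa\le k$ and gives a second algorithm, VSS, which finds a selective subset of at most $k$ points in the same time.

The same authors later showed that RSS approximates $\sigma$ within a constant factor in fixed dimension [20]. They also accelerated it with approximate NN queries, with size guarantee $O(\kappa\log(1/\gamma))$. All border points can be found in $O(n\log k)$ time in the plane [7], and in $O(nk^2)$ time in fixed dimension [15, 18].

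Minimizing a selective subset is a discrete hitting set problem for balls. It therefore has an $O(d\log\sigma)$-approximation [8, 16], and in the plane a polynomial-time approximation scheme (PTAS) [29]. The latter route stops at $d=2$, because discrete hitting set for balls is APX-hard in $\mathbb R^3$ [14]. If the hitting points may be placed anywhere, a PTAS exists in every fixed dimension, due to Chan [13] and, by local search, to Bhattiprolu and Har-Peled [5]. Manna [27] gives a PTAS for a graph version of selectivity on unit disk graphs.

### 1.3 Our contributions

We propose four algorithms, shown in bold below.

| Algorithm | Output | Selection size | Time |
|---|---|---|---|
| RSS [19, 20] | selective | $\le\tau_d\min\{\kappa,\sigma\}$ | $O(n^2)$ |
| VSS [19] | selective | $\le k$ | $O(n^2)$ |
| Accelerated RSS [20] | selective | $O(\kappa\log(1/\gamma))$ | subquadratic |
| **LSS** (Theorem 6) | selective | $\le\min\{(1+\varepsilon)\sigma,\ \tau_d\kappa,\ k\}$ | $n^{O(1/\varepsilon^d)}$ |
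| **FSS** (Theorem 7) | selective | $O(d^2)\,\sigma$ in expectation | $\mathrm{poly}(n,d)$ |
| **ACS** (Theorem 11) | consistent | $O(\sigma)$ | $O(n\log n)$ |
| **OCS** (Theorem 12) | consistent | $O(\kappa)$ | $O(n\log\kappa)$ |

To our knowledge, LSS is the first PTAS for selective subsets when $d\ge3$. In these dimensions, ACS and OCS also appear to be the first near-linear algorithms with selection size $O(\kappa)$. They guarantee consistency but not selectivity. We show that a selective output would solve Hopcroft's problem, and that $\Omega(n\log\kappa)$ time is necessary even for consistency.

We also determine the best constant in the bound of [19], which is $(1-o(1))\tau_d$, and answer that paper's question about RSS in terms of $k$ up to a factor $O(d)$.

## 2 Results on condensation size

### 2.1 The state-of-the-art

For $Q\subseteq P$, define $\mathrm{RSS}(Q)$ by scanning $Q$ in nondecreasing order of $r$ and keeping $p$ whenever $B(p)$ contains no point kept earlier. NE distances always refer to $P$. The result meets $B(p)$ for all $p\in Q$, and distinct kept points satisfy
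$$\|p-q\|\ge\max\{r(p),r(q)\}.\tag{2}$$

**Lemma 1** (after [19, 20]). *No point lies in more than $\tau_d$ of the balls $B(p)$ with $p\in\mathrm{RSS}(Q)$. Moreover, $|\mathrm{RSS}(P)|\le\tau_d\min\{\kappa,\sigma\}$.*

*Proof.* By (2), a kept point lies only in its own ball. If any other point $x$ lies in the balls of kept points $p$ and $q$, then $pq$ is a longest side of the triangle $pxq$, so the angle at $x$ is at least $\pi/3$. This proves the first claim, and hence the bound $\tau_d\sigma$. The same angle bound holds when $x=\mathrm{ne}(p)=\mathrm{ne}(q)$, giving $\tau_d\kappa$. ∎

The lower bound in [19] is exponential with an unspecified base. In fact, the constant $\tau_d$ is asymptotically exact.

**Theorem 2.** *For every large $d$, there is a training set in $\mathbb R^d$ whose consistent subsets all have at least $(1-O(d^{-1/2}))\,\tau_d\kappa$ points.*

*Proof.* Let $m=\lfloor\sqrt d\rfloor$. Rotate a maximum kissing configuration at random, and let $U$ consist of the vectors whose projection on the first $m$ coordinates has length at most $1/10$. The expected squared length is $m/d$. By Markov's inequality, some rotation gives $|U|\ge(1-100m/d)\tau_d$.

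Take red points $a_i=0.9e_i$ for $i\le m$. Take blue points at the origin and at $a_i+u$ for all $i\le m$ and $u\in U$. The point $a_i+u$ is at distance:

- exactly $1$ from $a_i$;
- at least $1$ from every other $a_i+v$;
- at least $\sqrt{1.63}$ from the origin;
- at least $0.9\sqrt2-0.2>1$ from $a_j$ and $a_j+v$, for $j\ne i$.

Thus the NE points are the red points and the origin, and $\kappa=m+1$.

A consistent subset contains a red point, which forces it to contain the origin. The origin forces every $a_i$, and $a_i$ forces every $a_i+u$. The subset therefore has more than $m|U|$ points. ∎

Distant copies with fresh labels make $\kappa$ arbitrarily large. A better size guarantee must therefore use a finer parameter than $\kappa$. Measured against $\sigma$ or $k$, RSS is exponentially wasteful.

**Theorem 3.** *For every $d\ge2$, there is a training set with $\sigma\le5$ and $k\le2d+1$ on which RSS selects at least $\tau_d/2$ points.*

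*Proof.* Rotate a maximum kissing configuration so that no vector has a zero coordinate. After a reflection, the set $U$ of its vectors with $u_1<0$ has size at least $\tau_d/2$. The only red point is the origin $o$. For small $\delta>0$, the blue points are those of $U$ together with
$$b_0=\delta^3e_1,\qquad b_i^\pm=\delta(\pm e_i+\delta e_1)\quad(2\le i\le d),\qquad f=-(1+\delta)e_1.$$

For blue $p$, we have $q\in B(p)$ exactly when $\|q\|^2<2p\cdot q$. Hence $b_0$ lies in every $B(b_i^\pm)$, and each $B(u)$ contains $b_2^+$ or $b_2^-$. So $\{o,b_0,b_2^+,b_2^-,f\}$ is selective.

RSS selects $o$ and $b_0$, and skips every $b_i^\pm$. It then selects all of $U$, since $B(u)$ contains neither $b_0$ nor another point of $U$.

A point $x$ in the Voronoi cell of $o$ satisfies $|x_1|\le(1+\delta)/2$ and $|x_i|\le2\delta$ for $i\ge2$. Since $|u_1|<1$, for small $\delta$ we get $u\cdot x<1/2$ for every $u\in U$. No point of $U$ is then a border point, and $k\le2d+1$. ∎

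Thus the ratio $\tau_d$ of RSS is tight up to an absolute constant. The bound $|\mathrm{RSS}(P)|\le\tau_dk$, whose tightness was left open in [19], can be improved by at most a factor $O(d)$.

### 2.2 A better approach

The *Local-search Selective Subset* algorithm has a parameter $b$.

> **Algorithm 1: LSS**
> 1. Let $L$ be the smaller of the outputs of RSS and VSS.
> 2. While some $L'\subseteq L$ and $O'\subseteq P$ with $|O'|<|L'|\le b$ make $(L\setminus L')\cup O'$ selective, replace $L$ by this set.
> 3. Return $L$.

The analysis follows Bhattiprolu and Har-Peled [5], who cut space along a sphere and place guards on it. Our guards must belong to $P$. This can be arranged because the center of every NE ball is itself available for selection. The count below uses the radial projection familiar from the Besicovitch covering theorem [21].

**Lemma 4.** *For every closed ball $D$ of radius $\rho>0$, some set of at most $5^d$ points of $P$ meets all NE balls that have radius at least $\rho$ and intersect $D$.*

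*Proof.* Assume $D$ is the unit ball at the origin, and let $Q$ be the set of centers of these NE balls. Each $p\in Q$ has $r(p)\ge\max\{1,\|p\|-1\}$. Put $p'=p$ if $\|p\|\le2$, and $p'=2\hat p$ otherwise. Take distinct $p,q\in\mathrm{RSS}(Q)$ with $\|q\|\le\|p\|$, and apply (2).

- If $\|p\|\le2$, then $\|p'-q'\|\ge1$.
- If $\|q\|\le2<\|p\|$, then $\|p'-q'\|\ge\|p-q\|-(\|p\|-2)\ge1$.
- If $\|q\|>2$, then (1) gives $\|p\|-1\le\|p\|-\|q\|+\|q\|\,\|p'-q'\|/2$, so $\|p'-q'\|\ge2-2/\|q\|\ge1$.

The open balls of radius $1/2$ around the images are disjoint and lie in a ball of radius $5/2$. Hence $|\mathrm{RSS}(Q)|\le5^d$. ∎

**Lemma 5.** *For $0<\eta<1$, there is $b=O(\eta^{-d})$ with the following property. For every $X\subseteq P$ with $|X|>b$, there are a closed ball $D$ and a set $G\subseteq P$ such that*

1. *$1\le|X\cap D|\le b$ and $|G|\le\eta|X\cap D|$;*
2. *$G$ meets every NE ball that meets both $X\cap D$ and $X\setminus D$.*

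*Proof.* Let $t\ge2$ be an integer and $b=(9t)^d$. Normalize so that a smallest closed ball containing at least $t^d$ points of $X$ is the unit ball at the origin. The concentric ball of radius $2$ is covered by $9^d$ balls of radius $1/2$, so it holds at most $b$ points of $X$.

Hence for some $s\in\{1+1/t,\dots,2\}$, the shell $s-1/t<\|x\|\le s$ holds at most $b/t$ points of $X$. Put these points in $G$, and let $D$ be the concentric ball of radius $s$. Then $t^d\le|X\cap D|\le b$. Cover $\partial D$ by $O(t^{d-1})$ balls of radius $1/(2t)$, and add to $G$ the points given by Lemma 4 for each.

Consider an NE ball meeting both $X\cap D$ and $X\setminus D$. If its radius is below $1/(2t)$, it contains a point of $X$ in the shell. Otherwise Lemma 4 applies to it, since it intersects $\partial D$. In both cases it meets $G$. Finally, $|G|=O(t^{d-1})$, which is at most $\eta t^d$ for a suitable $t=O(1/\eta)$. ∎

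**Theorem 6.** *For fixed $d$ and $0<\varepsilon\le1$, LSS with a suitable $b=O(\varepsilon^{-d})$ computes a selective subset of size at most $\min\{(1+\varepsilon)\sigma,\tau_d\kappa,k\}$ in $n^{O(1/\varepsilon^d)}$ time.*

*Proof.* Take $b$ from Lemma 5 with $\eta=\varepsilon/7$. Each iteration costs $n^{O(b)}$ time and shrinks $L$. This gives the running time and the bounds $\tau_d\kappa$ and $k$.

Let $L$ be the output. Call $(L',O')$ an *exchange* if $L'\subseteq L$, $O'\subseteq P$, and $(L\setminus L')\cup O'$ is selective. We prove by induction on $|L'|+|O'|$ that every exchange satisfies $|L'|\le(1+\varepsilon)|O'|$. Taking $L'=L$ and $O'$ optimal then proves the theorem.

If $|L'|\le b$, the stopping rule gives $|L'|\le|O'|$. Otherwise, apply Lemma 5 to $X=L'\cup O'$. Let $L_1,O_1$ be the parts of $L',O'$ inside $D$, and $L_2,O_2$ the parts outside.

Both pairs $(L_i,O_i\cup G)$ are exchanges. Indeed, an NE ball that misses $L\setminus L_i$ must meet $L_i$. It also misses $L\setminus L'$, so it meets $O'$. If it misses $O_i$, it contains points of $X$ both inside and outside $D$, and therefore meets $G$.

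Since $|L_1|\le b$, we have $|L_1|\le|O_1|+|G|$. Thus $|G|\le\eta(2|O_1|+|G|)$, which gives $|G|\le\varepsilon|O_1|/3$. Also $|G|<|L_1|+|O_1|$, so induction applies to $(L_2,O_2\cup G)$. Therefore
$$|L'|\le|O_1|+|G|+(1+\varepsilon)(|O_2|+|G|)\le|O_1|+3|G|+(1+\varepsilon)|O_2|\le(1+\varepsilon)|O'|.\qquad∎$$

For $d\ge3$, the exponent must grow polynomially in $1/\varepsilon$ under Gap-ETH. Given $Y\subset\mathbb R^{d-1}$, color $Y\times\{0\}$ red and $Y\times\{1\}$ blue, a geometric form of a reduction in [20]. Selective subsets are then exactly the pairs of dominating sets of the graph joining points of $Y$ at distance less than $1$. For some $c>0$, this domination problem has no PTAS running in time $n^{c/\varepsilon^{d-2}}$ under Gap-ETH [9, Theorem 2]. The same follows for selective subsets.

### 2.3 What about high dimensions?

The running time of LSS deteriorates quickly with $d$, whereas RSS is polynomial in both $n$ and $d$. We can keep this feature and still reduce the approximation ratio exponentially. The *Fractional Selective Subset* algorithm samples as in [16] and lets RSS finish the selection. Write $x(V)=\sum_{q\in V\cap P}x_q$, and let $t=Cd^2$ for a large absolute constant $C$.

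> **Algorithm 2: FSS**
> 1. Minimize $W=x(P)$ subject to $x\ge0$ and $x(B(p))\ge1$ for all $p\in P$.
> 2. Form $S$ from $\lceil tW\rceil$ independent draws from the distribution $x/W$.
> 3. Let $Q=\{p:B(p)\cap S=\emptyset\}$, and return $S\cup\mathrm{RSS}(Q)$.

We use the $\varepsilon$-net theorem [24, 6] in the following form. For any distribution on $\mathbb R^d$, a sample of $O(\varepsilon^{-1}(d\log(2/\varepsilon)+\log(2/\delta)))$ independent points meets all open balls of measure at least $\varepsilon$, with probability at least $1-\delta$. We apply it locally, to clusters built as in quorum clustering [11].

**Theorem 7.** *FSS runs in time polynomial in $n$ and $d$, and returns a selective subset of expected size $O(d^2)W\le O(d^2)\sigma$.*

*Proof.* Selectivity, the running time, and $W\le\sigma$ are immediate. It suffices to show $\mathbb E|\mathrm{RSS}(Q)|\le2W$.

Let $K=15^d$ and $U_1=P$. While $x(U_i)>K$, choose a smallest closed ball $D_i$ centered at a point of $U_i$ with $x(U_i\cap D_i)\ge K$. Its radius $\rho_i$ is positive, since optimality gives $x_q\le1$ for all $q$. Set
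$$V_i=U_i\cap3D_i,\qquad U_{i+1}=U_i\setminus D_i,$$
where $3D_i$ is the concentric ball of radius $3\rho_i$. If this takes $h$ steps, put $V_{h+1}=U_{h+1}$. Note that $hK+x(V_{h+1})\le W$.

For $i\le h$, a maximal subset of $V_i$ with pairwise distances at least $\rho_i$ has at most $7^d$ points. The open balls of radius $\rho_i$ around them cover $V_i$. By minimality of $D_i$, each has weight below $K$ in $U_i$. Consequently
$$x(V_i)\le7^dK=105^d\quad(i\le h+1),\qquad\sum_ix(V_i)\le7^dW.$$

Let $G$ be the union of the sets given by Lemma 4 for $D_1,\dots,D_h$. Then $|G|\le5^dh\le3^{-d}W$.

Every NE ball $B$ missing $G$ satisfies $B\cap P\subseteq V_i$ for some $i$. To see this, take the largest $i$ with $B\cap P\subseteq U_i$. If $i=h+1$, we are done. Otherwise $B$ meets $D_i$. As it misses $G$, its radius is below $\rho_i$, so $B\subseteq3D_i$.

Call $V_i$ *bad* if some NE ball $B$ with $B\cap P\subseteq V_i$ misses $S$. This requires $w=x(V_i)\ge1$. By the Chernoff bound, at least $tw/2$ draws land in $V_i$, except with probability $e^{-t/8}$. Conditioned on their number, these draws are independent with distribution $x/w$ on $V_i$. Apply the $\varepsilon$-net theorem with $\varepsilon=1/w\ge105^{-d}$ and $\delta=21^{-d}/2$. For large $C$, it shows that $V_i$ is bad with probability at most $21^{-d}$.

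Now count the balls $B(p)$ with $p\in\mathrm{RSS}(Q)$, using Lemma 1. At most $\tau_d|G|\le W$ of them meet $G$. Each of the others has weight at least $1$, all of it in some bad $V_i$. A bad $V_i$ accounts for at most $\tau_dx(V_i)$ such balls. Their expected number is therefore at most $3^d\cdot21^{-d}\cdot7^dW=W$. ∎

No rounding of this linear program can guarantee an asymptotically smaller multiple of $W$.

**Theorem 8.** *For every large $d$, there is a training set in $\mathbb R^d$ with $\sigma=\Omega(d^2)W$.*

*Proof.* By greedy packing of the sphere, we can choose $m=\Theta(d)$ so that $\mathbb R^{d-m-1}$ contains $8^m$ unit vectors $c_j$ at pairwise distances at least $1.1$. Let $\varepsilon=2^{-m}$. Kupavskii, Mustafa and Pach [26] construct a finite $Y\subset\mathbb R^m$ whose $\varepsilon$-nets for halfspaces all have size $\Omega((m/\varepsilon)\log(1/\varepsilon))=\Omega(m^22^m)$.

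Scale $Y$ so that the unit vectors $y^*=(y,1)/\|(y,1)\|$ have pairwise distances below $1$. For each $H\subseteq Y$ cut off by a halfspace with $|H|\ge\varepsilon|Y|$, choose a unit vector $v_H$ such that $v_H\cdot y^*>0$ exactly when $y\in H$. Take a red point at the origin, *near* blue points $(\delta y^*,0)$, and *far* blue points $(v_H/4,c_j)$ for all $H$ and $j$.

The NE ball of a near point contains all near points. For small $\delta$, the near points in the NE ball of $(v_H/4,c_j)$ are exactly those of $H$. Weight $1$ on the origin and $1/(\varepsilon|Y|)$ on each near point is thus feasible, so $W\le2^m+1$.

The NE ball of a far point has radius $\sqrt{17}/4<1.1$, so it contains no far point with a different $j$. A selective subset of fewer than $8^m$ points omits some $j$ entirely. Its near points then form an $\varepsilon$-net. Hence $\sigma=\Omega(m^22^m)$. ∎

## 3 Results on condensation time

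### 3.1 A near-linear algorithm

Approximate NE distances are cheap to compute, but using them directly can enlarge the selection. Consider a red point at $0$ and blue points at $2,4,8,\dots$ on a line. Here $\sigma=2$, yet shrinking all NE balls by a fixed factor forces $\Omega(n)$ selections. We isolate such long ranges of scales and treat them with exact comparisons.

We need three standard deterministic tools.

**(T1) Spanners** [30]. In $O(n\log n)$ time, one can build a graph on $P$ with $O(n)$ edges whose path distances are at most twice the Euclidean ones.

**(T2) Approximate range searching** [2]. After $O(n\log n)$ preprocessing, we can activate a point of $P$, or answer $\mathrm{query}(p,\rho)$, in $O(\log n)$ time. The query returns the bounding box of a set of active points that includes all those within distance $\rho$ of $p$ and none beyond $2\rho$. (Use the logarithmic-depth tree of [2] on $P$, storing at each node the bounding box of its active points.)

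**(T3) Well-separated pairs** [10]. Every finite set $Z$ has a list of $O(|Z|)$ pairs such that, for all distinct $x',y'\in Z$, some listed pair $(x,y)$ has $\|x-x'\|,\|y-y'\|\le\|x'-y'\|/4$.

The *Annular Consistent Subset* algorithm is as follows. Each step uses its own active set, and the sweep in Step 5 is described after Lemma 9.

> **Algorithm 3: ACS**
> 1. For each $p$, find an enemy $e(p)$ with $s(p):=\|p-e(p)\|\le2r(p)$.
> 2. Start with $Z_0=\emptyset$ and scan $P$ by nondecreasing $s$. Add $p$ to $Z_0$ if $\mathrm{query}(p,2s(p))$ on $Z_0$ is empty. Put $Z=Z_0\cup e(Z_0)$.
> 3. Let $X(p)$ be the set underlying $\mathrm{query}(p,12s(p))$ on $Z$. Call $p$ *remote* if the returned box has diagonal at most $s(p)/6$, and *ordinary* otherwise.
> 4. Start with $N=\emptyset$ and scan the ordinary points. Add $p$ to $N$ if $\mathrm{query}(p,s(p)/5)$ on $N$ is empty.
> 5. Group the remote points by their boxes. Sweep each group $A$ to obtain $R_A\subseteq A$. Return $R=N\cup\bigcup_AR_A$.

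For Step 1, take the nearest enemy in the spanner of (T1). A shortest path to it changes class only on its last edge. All these paths are found by one run of Dijkstra's algorithm on the same-class edges, initializing each vertex with its shortest edge to an enemy.

The NE balls of the points of $Z_0$ are pairwise disjoint, so $|Z|\le2\sigma$. Each $p$ has some $z\in Z_0$ with $\|p-z\|\le4s(p)$ and $s(z)\le s(p)$. Taking $z$ and $e(z)$ shows that
$$X(p)\text{ contains two points of different classes within distance }5s(p)\text{ of }p.\tag{3}$$

**Lemma 9.**

(a) *The set $N$ has size $O(\sigma)$ and meets the NE ball of every ordinary point.*

(b) *There are at most $2\sigma$ groups.*

(c) *The points of a group $A$ share one set $X(p)=X$. Place the origin at a point of $X$, and let $a$ and $a'$ be the smallest and largest norms in $A$. Then $a>0$, every $p\in A$ has $r(p)\ge\|p\|/12$, and every $q\in P$ with $20a\le\|q\|\le a'/100$ belongs to $A$.*

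*Proof.* (a) A skipped point $p$ has a point of $N$ within distance $2s(p)/5<r(p)$.

For $p\in N$, there are $x',y'\in X(p)$ with $s(p)/(6\sqrt d)<\|x'-y'\|\le48s(p)$. Charge $p$ to the corresponding pair $(x,y)$ of (T3), and put $\ell=\|x-y\|$. Then $s(p)=\Theta(\ell)$ and $\|p-x\|=O(\ell)$. By Step 4, the points charged to this pair are $\Omega(\ell)$ apart, so there are $O(1)$ of them.

(b) If $p$ is remote, (3) puts its whole box within distance $6s(p)$ of $p$. So $X(p)$ consists of all points of $Z$ in the box, and the box determines $X(p)$.

Suppose $p$ and $q$ are remote, $s(p)\le s(q)$, and $X(p)$ meets $X(q)$. Then $X(p)$ lies within distance $7s(q)$ of $q$, so $X(p)\subseteq X(q)$. These sets thus form a laminar family on $Z$. Each has at least two elements, so there are fewer than $|Z|$ of them.

(c) Let $w>0$ be the diagonal of the box. Since $X$ contains two classes, every $q\in P$ has $r(q)\le\|q\|+w$. For $p\in A$, this and the above give
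$$2w\le s(p)/3\le\|p\|\le6s(p)\le12r(p).$$
Points of $Z\setminus X$ are farther than $12s(p)$ from $p$, so their norms exceed $\|p\|$. Hence $w\le a/2$, and all norms in $Z\setminus X$ exceed $a'$.

Now let $20a\le\|q\|\le a'/100$. Then $s(q)\le2(\|q\|+w)\le3\|q\|$. Points of $X(q)$ have norm at most $\|q\|+24s(q)\le73\|q\|<a'$, so $X(q)\subseteq X$. By (3), $5s(q)\ge\|q\|-w\ge39w$. Thus $w\le s(q)/6$, and all of $X$ is within distance $6s(q)$ of $q$. So $X(q)=X$ and $q$ is remote. ∎

**The sweep.** Fix a group $A$ and the origin from Lemma 9(c). Such an origin is available by also storing one active point per node in (T2). Sort $A$ by norm and split it into *shells* $A_1,\dots,A_h$. Here $\rho_i$ is the smallest norm not in an earlier shell, and $A_i$ consists of the points with norm in $[\rho_i,2\rho_i)$. Thus $\rho_{i+1}\ge2\rho_i$.

Following Yao [33], partition the directions into $O(1)$ cones, so that unit vectors in one cone are at distance at most $1/2$. Define $T_j=N_j\cup Y_j$, where:

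- $N_j$ is a maximal subset of $A_j$ with pairwise distances at least $\rho_j/12$;
- $Y_j$ holds, for each cone, the first point of $A_{\ge j}=A_j\cup\dots\cup A_h$ in that cone, if there is one.

Each $T_j$ has constant size, and $N_j$ meets the NE balls of all points of $A_j$. Also,
$$T_l\cap A_{\ge j}\subseteq T_j\qquad\text{for }l\le j.\tag{4}$$

For $p\in A_i$ and $j<i$, let $C_j(p)$ be the closed ball centered at $p$ whose boundary passes through the point of $Y_j$ in the cone of $p$.

Mark the first nine and last nine indices, or all of them if $h\le18$. Visit the remaining indices $i$ in increasing order, and let $j$ be the largest marked index below $i$. Mark $i$ if some $p\in A_i$ has an enemy in
$$C_j(p)\cap(T_{j-1}\cup T_j\cup T_{i+1}).$$
Finally, let $R_A$ be the union of the sets $T_j$ over all marked $j$.

**Lemma 10.** *If $9\le j<i\le h-9$ and $p\in A_i$, then $P\cap C_j(p)\subseteq A_{j-1}\cup\dots\cup A_{i+1}$.*

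*Proof.* The point $y\in Y_j$ in the cone of $p$ has $\rho_j\le\|y\|\le\|p\|$. By (1), $\|p-y\|\le\|p\|-\rho_j/2$. All norms in $C_j(p)$ therefore lie in $[\rho_j/2,4\rho_i)$.

This interval is contained in $[128a,a'/128]$, so Lemma 9(c) gives $P\cap C_j(p)\subseteq A$. Shells with index at most $j-2$ have norms below $\rho_j/2$. Shells with index at least $i+2$ have norms at least $4\rho_i$. ∎

**Theorem 11.** *For fixed $d$, ACS computes a consistent subset of size $O(\sigma)$ in $O(n\log n)$ deterministic time.*

*Proof.* *Time.* Steps 1–4, grouping, and sorting take $O(n\log n)$ time. The sets $N_j$ are built greedily, and the sets $Y_j$ in one backward scan. These and the marking tests cost $O(1)$ per point.

*Consistency.* Ordinary points and points of marked shells have a selected point in their NE ball. Let $p$ lie in an unmarked shell $A_i$, and let $j$ be the largest marked index below $i$. Since $Y_j\subseteq R$, any nearest neighbor $q$ of $p$ in $R$ lies in $C_j(p)$. By Lemma 10, $q\in A_{j-1}\cup\dots\cup A_{i+1}$.

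As $R\cap A=R_A$, we have $q\in T_l$ for some marked $l$. If $l<j$, then $q\in T_{j-1}$ by (4). If $l>j$, then $l\ge i+1$, and $T_l\subseteq A_{\ge l}$ forces $l=i+1$. In every case $q\in T_{j-1}\cup T_j\cup T_{i+1}$. Because $i$ was not marked, $q$ is not an enemy of $p$.

*Size.* Let $O$ be a minimum selective subset. In a group $A$, let $j_1<\dots<j_t$ be the indices marked by the test, and put $j_0=9$. The point $p$ that caused $j_u$ to be marked has an enemy in $C_{j_{u-1}}(p)$, so $B(p)\subseteq C_{j_{u-1}}(p)$. By Lemma 10, $O$ has a point in a shell with index in $[j_{u-1}-1,\,j_u+1]$.

The intervals for $u$ and $u'$ are disjoint whenever $u'\ge u+4$. Hence $t\le4|O\cap A|$. The groups are disjoint, so at most $18\cdot2\sigma+4\sigma$ shells are marked overall. Each contributes $O(1)$ points, and $|N|=O(\sigma)$. ∎

### 3.2 An output-sensitive algorithm

When $\kappa$ is small, we can avoid sorting altogether. The *Output-sensitive Consistent Subset* algorithm guesses its output size by repeated squaring, as in [12]. Below, $\beta=\beta(d)>0$ is a small constant.

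> **Algorithm 4: OCS**
> 1. For $K=2,4,16,256,\dots$ with $K\le n^\beta$, start from $R=\emptyset$ and run up to $K$ rounds, returning $R$ as soon as it is consistent. In each round:
>    - (a) Find a misclassified point $p$.
>    - (b) Compute $e=\mathrm{ne}(p)$.
>    - (c) Add to $R$ a point nearest to $e$ in $V=\{q\in P\setminus\{e\}:\|q-e\|\le\|q-y\|\text{ for all }y\in R\}$.
> 2. If no trial succeeds, run ACS.

We use Matoušek's partition theorem [28], applied after lifting $P$ to the paraboloid in $\mathbb R^{d+1}$. There is $\alpha=\alpha(d)>0$ such that, for $2\le t\le n^\alpha$, one can divide $P$ in $O(n\log t)$ deterministic time into $O(t)$ parts of size $O(n/t)$, with two properties:

- Any sphere or hyperplane *crosses* $O(t^{1-1/(d+1)})$ parts, and these can be listed in $O(t)$ time.
- An uncrossed part lies entirely on the surface, or strictly on one side of it.

**Theorem 12.** *For fixed $d$, OCS computes a consistent subset of size $O(\kappa)$ in $O(n\log\kappa)$ deterministic time.*

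*Proof.* A misclassified point has no point of $R$ in its NE ball, so $p\in V$. Also $V\cap R=\emptyset$, so each round adds a new point.

Suppose $y$ and later $y'$ are added for the same $e$ in one trial. The set $V$ only shrinks, so $\|y-e\|\le\|y'-e\|\le\|y'-y\|$. The angle at $e$ is thus at least $\pi/3$, as in the analysis of FCNN representatives in [19]. Hence a trial has at most $\tau_d\kappa$ rounds. Together with Theorem 11, this proves the size bound.

For a trial, build the partition with $t=K^{4(d+1)}$. In each part, choose as *samples* the point of lowest index and, if there is one, its enemy of lowest index in that part. For any class, the lowest-index point of the part outside that class is then a sample. The three operations are implemented as follows.

(a) Test the samples and all points in parts crossed by bisectors of pairs in $R$. In any other part, all points have the same nearest neighbors in $R$. If one of them is misclassified, so is a sample. This also tests consistency.

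(b) Find the nearest enemy $e_0$ of $p$ among the samples. Scan the parts crossed by the sphere around $p$ through $e_0$. If $\mathrm{ne}(p)$ lies in an uncrossed part, that part contains an enemy sample, which is no closer than $e_0$. The whole part then lies on the sphere, so $\mathrm{ne}(p)$ is itself a sample by the tie rule.

(c) Let $y_0$ be nearest to $e$ among $p$ and the samples in $V$. Scan the part containing $e$, the parts crossed by bisectors between $e$ and $R\setminus\{e\}$, and the parts crossed by the sphere around $e$ through $y_0$. Any other part containing a point of $V$ closer than $y_0$ would consist entirely of such points, contradicting the choice of $y_0$.

A round involves $O(K^2)$ surfaces, and testing a point costs $O(K)$. Thus $K$ rounds cost
$$O\big(K^4(t+n/t^{1/(d+1)})\big)=O(K^{4d+8}+n).$$
For $\beta\le\min\{\alpha,1\}/(4d+8)$, the trial takes $O(n\log K)$ time, including the partition.

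The costs of successive trials grow geometrically, and every attempted $K$ is at most $(\tau_d\kappa)^2$. Their total is $O(n\log\kappa)$. If ACS is called, then either $n=O(1)$ or a trial with $K>n^{\beta/2}$ failed. In both cases $\log n=O(\log\kappa)$. ∎

### 3.3 What about faster or selective algorithms?

The time bound of Theorem 12 is optimal, by an argument in the style of [25].

**Theorem 13.** *Fix $C\ge1$. Suppose an algebraic computation tree outputs the indices of a consistent subset of at most $C\kappa$ points for every $n$-point training set in the plane. There are constants $m_0,c>0$, depending only on $C$, such that for $m_0\le m\le cn$ it takes $\Omega(n\log m)$ steps on some input with $\kappa=\Theta(m)$.*

*Proof.* On the horizontal axis, fix blue points at $0,4,\dots,4m$ and red points at $1,3,\dots,4m-1$. Add $F=n-3m-1$ *free* red points $(x_j,\,j/(10n))$, for $1\le j\le F$. Call the input *canonical* if every $x_j$ lies in $\{2,6,\dots,4m-2\}$. There are $m^F$ canonical inputs, each with $m+1\le\kappa\le3m+1$. Suppose they all finish within $h$ steps.

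On a canonical input, the output $R$ contains every blue point. Otherwise the Voronoi cell of a selected blue point, with respect to $R$, would contain another blue point. By convexity it would contain a red point between them.

Fix a leaf reached by a canonical input, and fix canonical positions for the free points in its output $R$. There are at most $3^hm^{C(3m+1)}$ such choices. The positions of the other free points that lead to this leaf form a set with $2^{O(h+n)}$ connected components [4].

Within this set, no $x_j$ can lie in $\{0,4,\dots,4m\}$, because that point would be misclassified. Distinct canonical inputs thus lie in distinct components. Hence $m^F\le m^{C(3m+1)}2^{O(h+n)}$, which gives $h=\Omega(n\log m)$. ∎

Requiring a selective output brings in a problem of a different kind.

**Theorem 14.** *Fix $C$ and $d$. Suppose a selective subset of at most $C\kappa$ points in $\mathbb R^d$ can be computed in time $T(n)$. Then, given sets $U,V$ of $n$ nonzero integer vectors in $\mathbb R^d$, one can decide in $T(O(n))+O(n\log n)$ time whether $u\cdot v>0$ for some $u\in U$ and $v\in V$.*

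*Proof.* Let $\lambda$ be twice the largest squared norm, and let $M=\lfloor2C\rfloor+1$. Place a green point at the origin. For $1\le t\le M$, place blue points $\lambda^{2t}\hat u$ for $u\in U$ and red points $\lambda^{2t-1}\hat v$ for $v\in V$, removing duplicates.

If no product $u\cdot v$ is positive, the origin is the NE of every other point. Then $\kappa=2$, and the output has at most $2C$ points.

Otherwise, some pair has $\hat u\cdot\hat v\ge2/\lambda$. For $p=\lambda^{2t}\hat u$,
$$r(p)^2\le\lambda^{4t}-3\lambda^{4t-2}\le(\lambda^{2t}-\lambda^{2t-2})^2.$$
The only points of $P$ in $B(p)$ are therefore blue points of norm $\lambda^{2t}$. This holds for every $t$, so the output has at least $M>2C$ points. ∎

For $d=10$, this includes Hopcroft's problem of detecting an incidence between $n$ points and $n$ lines with integer coordinates. Indeed, for homogeneous coordinates $a,b\in\mathbb Z^3$,
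$$(a\otimes a,\,1)\cdot(-2\,b\otimes b,\,1)=1-2(a\cdot b)^2,$$
which is positive exactly when $a\cdot b=0$. We know of no near-linear algorithm for that problem.

## 4 Open problems

- For $d\ge3$, the best exponent of a PTAS lies between $\Omega(1/\varepsilon^{d-2})$, under Gap-ETH, and $O(1/\varepsilon^d)$. What is its true order?
- Can an algorithm polynomial in $n$ and $d$ approximate $\sigma$ within $o(d^2)$? By Theorem 8, its analysis would need a stronger lower bound than $W$.
- Can a consistent subset of size $O(\sigma)$ be computed in $O(n\log\sigma)$ time?
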